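# An Active Set Method with Parallel Probing for Strictly Convex Quadratic Problems with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer and Rendl gave a safeguarded semismooth Newton method that minimizes any strictly convex quadratic function under bound constraints in finitely many iterations. Their argument gives only an exponential bound, and the method can need $n$ iterations for $n$ variables even if a single index of the starting active set is wrong.

We introduce a different safeguard, in which one iteration consists of at most $n$ linear systems that can be solved in parallel. Let $\kappa$ be the condition number of the Hessian and $h\ge1$ the number of wrong indices in the starting set. In exact arithmetic, our deterministic method finds the optimal solution in $O(h^3\log n\,\log(n\kappa))$ such iterations. It does not need to know $h$, and the bound is independent of the linear term and of the bounds. A variant with only one coefficient matrix per iteration needs $O(n\log(n\kappa))$ iterations from any start. These estimates count parallel iterations, not total work.

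**Key words.** active set methods, semismooth Newton method, quadratic programming, warm start, parallel complexity

## 1 Introduction

We study the problem

$$\min_x\ J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\le b, \tag{1}$$

where $Q$ is symmetric positive definite of order $n\ge2$ with spectral condition number $\kappa$, and $b,q\in\mathbb R^n$. Obstacle problems and nonnegative least squares problems of full column rank have this form. Often a good guess of the optimal active set is available from a related instance.

Interior-point methods solve (1) in $O(\sqrt n\,L)$ iterations for rational data of encoding length $L$, see Monteiro and Adler [18]. Granot and Skorin-Kapov [9] made the operation count independent of $b$ and $q$, following Tardos [21]. Cui et al. [6] recently extended Tardos's theorem to separable convex quadratic objectives. For linear programs, strongly polynomial algorithms are now available, see Li et al. [16] and the references there. All these bounds grow like a power of the dimension. The warm start estimates of Yıldırım and Wright [23] for linear programs depend on the numerical size of a perturbation, not on the number of wrong indices.

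Active set methods can be started from any guess. Fujishige et al. [8] analyze a family of them for nonnegative least squares and obtain bounds polynomial in the dimension and a circuit imbalance measure. The method of Bergounioux et al. [1] is a semismooth Newton method by Hintermüller et al. [11], and we call it the SN-method. It is often very fast, but it can cycle [7]. Even when it converges, its iteration count can grow with the dimension [19]. Safeguards that make it finite are given in [7, 12, 14, 20].

Our starting point is the modified SN-method (MSN) of Hungerländer and Rendl [13]. Their main result, Theorem 11, is finite termination for every $Q\succ0$. They note in Remark 4 that a polynomial bound is not guaranteed.

The purpose of this paper is to replace finite termination by a bound that depends on the quality of the start and only logarithmically on the dimension. Let $h$ be the Hamming distance from the starting set to the nearest optimal active set. By an **iteration** we mean a batch of at most $n$ linear systems that can be solved independently of each other. Each system either belongs to an active set or has the matrix $Q+D$ with $D$ diagonal and nonnegative. We prove the following for all $Q\succ0$, $b$, $q$ and all non-optimal starting sets, in exact arithmetic.

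- Our method finds the optimal solution in $O(h^3\log n\,\log(n\kappa))$ iterations (Theorem 9). Nothing is assumed about nondegeneracy or about the numerical accuracy of the starting point.
- A variant with a single coefficient matrix per iteration needs $O(n\log(n\kappa))$ iterations (Theorem 12).

To our knowledge, no bound polynomial in $h$, $\log n$ and $\log\kappa$ was known, even with polynomially many systems per iteration. Trying all sets near the start takes of the order of $n^h$ systems. Clarkson's algorithm [4] has logarithmic dependence on $n$, but it requires all subproblems to have small bases. Here only the optimal set is close to the start. The second bound should be compared with the order $n^{3/2}\log(n\kappa)$ that arises when an interior-point method is called once for each index to be fixed.

The gain is in the number of consecutive iterations. We do not claim less total work than interior-point methods, a bound on the bit length of the iterates, or a polynomial bound for MSN itself. The constants are large, and we report no experiments.

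Several ingredients are known. Halving upper bounds on the unknown solution is the idea of Chubanov [3]. A simultaneous rescaling of all coordinates, based on auxiliary problems for the single coordinates, appears in [16, Section 3.2]. The treatment of widely different magnitudes follows the proximity and layering arguments of [21, 22]. Our main tool is a test for one index whose length is logarithmic in $n$. It combines exponentiated gradient steps [15], reweighting in the spirit of [2, 4], and the fixed-share rule [10].

Section 2 recalls the SN-method, and Section 3 collects properties of its subproblems. Section 4 describes and analyzes the new method. Section 5 gives the variant with a common matrix. Box constraints are treated in the appendix.

**Notation:** We write $\mathcal N=\{1,\dots,n\}$, $x_{\mathcal A}=(x_j)_{j\in\mathcal A}$, $\triangle$ for the symmetric difference, and $\circ$ for the componentwise product. Constants in $O(\cdot)$ are absolute.

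## 2 The SN-method for (1)

Let $s=b-x$ and $r=-Qb-q$. With multipliers $\alpha$, the optimality conditions of (1) are

$$\alpha=Qs+r,\qquad s\ge0,\qquad \alpha\ge0,\qquad s\circ\alpha=0. \tag{2}$$

Their unique solution is denoted by $(s^*,\alpha^*)$. A pair that satisfies $\alpha=Qs+r$ is called **stationary**. Every stationary pair satisfies

$$(s-s^*)^\top(\alpha-\alpha^*)=(s-s^*)^\top Q(s-s^*)\ge0. \tag{3}$$

For $\mathcal A\subseteq\mathcal N$, let $KKT(\mathcal A)$ be the unique stationary pair with $s_{\mathcal A}=0$ and $\alpha_{\mathcal N\setminus\mathcal A}=0$. The set $\mathcal A$ is **optimal** if this pair is nonnegative. Otherwise the SN-method, in the form used in [13], continues with

$$\{j\notin\mathcal A:s_j\le0\}\cup\{j\in\mathcal A:\alpha_j\ge0\}. \tag{4}$$

MSN accepts this update if it decreases $J$ at the projection $\min(x,b)$.

Given $\mathcal A$, we write any pair $(s,\alpha)$ in the coordinates

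$$(\xi_j,\zeta_j)=\begin{cases}(s_j,\alpha_j)&j\in\mathcal A,\\(\alpha_j,s_j)&j\notin\mathcal A.\end{cases}$$

Thus $KKT(\mathcal A)$ has $\xi=0$. The set of **wrong** indices is

$$\mathcal W(\mathcal A)=\{j:\xi_j^*>0\}.$$

A set is optimal exactly if it has no wrong index. Hence $h=|\mathcal W(\mathcal A^0)|$ for the starting set $\mathcal A^0$.

**Example 1.** Let $Q$ be tridiagonal with $Q_{11}=8$, $Q_{12}=-2$, and $Q_{ii}=2$, $Q_{i,i+1}=-1$ for $i\ge2$. Let $b=0$ and $q=(8,-1,0,\dots,0)^\top$. Using $4|s_1s_2|\le6s_1^2+\frac23s_2^2$ we get, with $s_{n+1}=0$,

$$s^\top Qs\ge2s_1^2+\tfrac13\Big(s_2^2+\sum_{i=2}^n(s_i-s_{i+1})^2\Big).$$

So $Q\succ0$ and $\kappa=O(n^2)$.

For $\mathcal A^0=\{1\}$ we find $s_i=-(n+1-i)/n$ for $i\ge2$, and $\alpha_1<0$. The next set is $\{2,\dots,n\}$, and the projected objective value drops from $0$ to $-4$. For $1\le j\le n$, the set $\{j+1,\dots,n\}$ gives

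$$s_1=\frac{3j+1}{2(j+1)},\qquad s_i=\frac{2(j+1-i)}{j+1}\quad(2\le i\le j).$$

If $j<n$, then $\alpha_{j+1}=-2/(j+1)$ and all other multipliers vanish. So (4) releases one index at a time. These points are feasible and minimize $J$ over growing affine sets, so MSN accepts every update. It needs $n$ iterations to reach the optimal set $\emptyset$, although $h=1$.

## 3 Some basic properties of KKT solutions

We divide $J$ by $\operatorname{tr}Q$, so that from now on $\operatorname{tr}Q=1$. This changes neither $\kappa$, nor $h$, nor the updates (4). Let $\Gamma=2^\ell$ be the smallest power of two with $\Gamma\ge n\operatorname{tr}Q^{-1}$. Since $n^2\le\operatorname{tr}Q^{-1}\le n^2\kappa$, we have

$$4n\le\Gamma\le2n^3\kappa,\qquad \ell=O(\log(n\kappa)).$$

Computing $\Gamma$ takes one iteration.

Let $(0,\zeta)$ be the coordinates of $KKT(\mathcal A)$. We use three measures of its quality:

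$$\operatorname{res}(\mathcal A)=\max_j\,\max(-\zeta_j,0),\qquad \operatorname{err}(\mathcal A)=\|\xi^*\|_\infty,\qquad \operatorname{dist}(\mathcal A)=\|(0,\zeta)-(\xi^*,\zeta^*)\|_\infty.$$

Only the first can be computed, but all three agree up to a factor $\Gamma$.

**Lemma 2.** *For every $\mathcal A\subseteq\mathcal N$,*

$$\max\{\operatorname{res}(\mathcal A),\operatorname{err}(\mathcal A)\}\le\operatorname{dist}(\mathcal A)\le\Gamma\min\{\operatorname{res}(\mathcal A),\operatorname{err}(\mathcal A)\}.$$

*Proof.* The first inequality follows from $\zeta^*\ge0$. Let $P$ be the value in (3) for $KKT(\mathcal A)$. Then

$$P=-\xi^{*\top}(\zeta-\zeta^*)=-\xi^{*\top}\zeta\le n\operatorname{err}(\mathcal A)\operatorname{res}(\mathcal A).$$

On the other hand $P\ge\|s-s^*\|_2^2/\operatorname{tr}Q^{-1}$. Since $Q\preceq I$, also

$$P=(\alpha-\alpha^*)^\top Q^{-1}(\alpha-\alpha^*)\ge\|\alpha-\alpha^*\|_2^2 .$$

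Hence $\operatorname{dist}(\mathcal A)^2\le\Gamma\operatorname{err}(\mathcal A)\operatorname{res}(\mathcal A)$. Together with the first inequality this gives the second. ☐

Let $\mathcal A$ be non-optimal. We call a set $\mathcal B$ **acceptable** if

$$\operatorname{res}(\mathcal B)\le\Gamma^{-4}\operatorname{res}(\mathcal A).$$

In this case we write $KKT(\mathcal B)$ as $(\xi',\zeta')$ in the coordinates of $\mathcal A$, and set

$$\mathcal V=\{j:\xi'_j>\Gamma\operatorname{res}(\mathcal B)\},\qquad \mathcal A^+=\mathcal A\,\triangle\,\mathcal V. \tag{5}$$

**Lemma 3.** *If $\mathcal B$ is acceptable, then $\emptyset\ne\mathcal V\subseteq\mathcal W(\mathcal A)$, $\mathcal W(\mathcal A^+)=\mathcal W(\mathcal A)\setminus\mathcal V$, and $\operatorname{res}(\mathcal A^+)\le\operatorname{res}(\mathcal A)/\Gamma$.*

*Proof.* Lemma 2 gives $|\xi'_j-\xi_j^*|\le\Gamma\operatorname{res}(\mathcal B)$. So every $j\in\mathcal V$ has $\xi_j^*>0$ and thus $\zeta_j^*=0$. Such an index is wrong for $\mathcal A$ but not for $\mathcal A^+$. Every $j\notin\mathcal V$ has $\xi_j^*\le2\Gamma\operatorname{res}(\mathcal B)$. Therefore

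$$\operatorname{res}(\mathcal A^+)\le\Gamma\operatorname{err}(\mathcal A^+)\le2\Gamma^2\operatorname{res}(\mathcal B)\le\operatorname{res}(\mathcal A)/\Gamma.$$

In particular $\mathcal A^+\ne\mathcal A$. ☐

## 4 SN-method with safeguards using parallel probing

A **major step** starts from a non-optimal set $\mathcal A$, finds an acceptable set $\mathcal B$, and applies (5). We fix $m=12\ell+1$ and note that

$$n2^m=2n\Gamma^{12}\le\Gamma^{13}. \tag{6}$$

### 4.1 SN Update

We first apply (4) up to $m$ times, starting from $\mathcal A$, and stop if an optimal set appears. If the last set is acceptable, we take it as $\mathcal B$. So the new method coincides with the SN-method whenever the latter converges within $m$ updates.

### 4.2 Safeguard Update

Otherwise we construct $\mathcal B$ by shrinking upper bounds on the optimal solution. The construction has a parameter $K$, for which we try $1,4,16,\dots$ until $\mathcal B$ is acceptable.

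#### 4.2.1 Upper bounds on the optimal solution

Let $(0,\zeta)$ be the coordinates of $KKT(\mathcal A)$ and let $R=\Gamma\operatorname{res}(\mathcal A)$. We start with

$$(\bar\xi_j,\bar\zeta_j)=\begin{cases}(R,\ 2R)&\text{if }\zeta_j\le R,\\[2pt] \big(R^2/(\Gamma^{13}\zeta_j),\ 2\Gamma^{13}\zeta_j\big)&\text{if }\zeta_j>R.\end{cases} \tag{7}$$

The bounds are **valid** if $\xi^*\le\bar\xi$ and $\zeta^*\le\bar\zeta$. Stationary pairs are now written in the scaled coordinates

$$u_j=\xi_j/\bar\xi_j,\qquad y_j=\zeta_j/\bar\zeta_j.$$

Validity means $0\le u_j^*,y_j^*\le1$ for all $j$.

A **sweep** probes all indices $i\in\mathcal N$ in parallel. The probe of $i$ returns one of the two verdicts "$u_i^*\le\frac12$" and "$y_i^*\le\frac12$". At the end of the sweep we halve $\bar\xi_i$ in the first case and $\bar\zeta_i$ in the second. The products $\bar\xi_j\bar\zeta_j$ are initially all equal to $2R^2$, and they remain equal to each other. After $m$ sweeps we set

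$$\mathcal B=\mathcal A\,\triangle\,\{j:\bar\xi_j>\bar\zeta_j\}. \tag{8}$$

Put $z^*=s^*+\alpha^*$ and define the **window**

$$\mathcal Z(\mathcal A)=\{j:\Gamma^{-13}R<z_j^*\le2R\}.$$

It is used only in the analysis.

**Lemma 4.** *The bounds (7) are valid. During all $m$ sweeps, $u_j^*+y_j^*\le1/n$ for every $j\notin\mathcal Z(\mathcal A)$. If all verdicts are true, then the bounds stay valid and the set (8) is acceptable.*

*Proof.* We have $\operatorname{dist}(\mathcal A)\le R$ by Lemma 2, and each bound is halved at most $m$ times.

If $\zeta_j>R$, then $0<\zeta_j^*\le2\zeta_j$ and hence $\xi_j^*=0$. So the initial bounds hold, and throughout $u_j^*=0$ and $y_j^*\le2^m\Gamma^{-13}\le1/n$ by (6).

If $\zeta_j\le R$, then $\xi_j^*\le R$ and $\zeta_j^*\le2R$. So the initial bounds hold, and $z_j^*\le2R$ by complementarity. If in addition $j\notin\mathcal Z(\mathcal A)$, then $z_j^*\le\Gamma^{-13}R$, and thus $u_j^*+y_j^*\le2^mz_j^*/R\le1/n$.

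True verdicts preserve validity. After $m$ sweeps each product equals $2^{1-m}R^2=(\Gamma^{-6}R)^2$. For each $j$, the system $KKT(\mathcal B)$ sets to zero a variable with the smaller of the two bounds. Hence $\operatorname{err}(\mathcal B)\le\Gamma^{-6}R$, and Lemma 2 gives $\operatorname{res}(\mathcal B)\le\Gamma^{-5}R=\Gamma^{-4}\operatorname{res}(\mathcal A)$. ☐

#### 4.2.2 The probe of an index

A probe repeatedly computes the stationary pair that satisfies $n$ equations, one for each $j$, in which $u_j$ and $y_j$ have positive coefficients. In the original variables they read $\alpha_j+d_js_j=\text{const}$ with $d_j>0$. So each step is a linear system with the positive definite matrix $Q+\operatorname{Diag}(d)$.

For the probed index $i$ the equation is always $u_i+y_i=\frac12$. We write

$$u_i=\tfrac14+\delta,\qquad y_i=\tfrac14-\delta.$$

The probe adds up positive multiples of the values $\delta$ to a score $S$. It returns "$y_i^*\le\frac12$" if $S\ge0$, and "$u_i^*\le\frac12$" otherwise. Since $u_i^*y_i^*=0$, a false verdict implies

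$$u_i^*+y_i^*>\tfrac12\qquad\text{and}\qquad(y_i^*-u_i^*)S\ge0. \tag{9}$$

**Lemma 5.** *If $u_i^*+y_i^*>\frac12$, then every stationary pair with $u_i+y_i=\frac12$ satisfies*

$$\sum_{j\ne i}(u_j-u_j^*)(y_j-y_j^*)>\delta^2+\tfrac1{16}+(y_i^*-u_i^*)\delta.$$

*Proof.* All products $\bar\xi_j\bar\zeta_j$ are equal, so (3) gives $(u-u^*)^\top(y-y^*)\ge0$. The sum is therefore at least

$$-(u_i-u_i^*)(y_i-y_i^*)=\delta^2-\tfrac1{16}+\tfrac14(u_i^*+y_i^*)+(y_i^*-u_i^*)\delta.\qquad ☐$$

It remains to choose the equations for $j\ne i$. The probe in Table 1 keeps an estimate $g$ of the almost sparse vector $u^*$, and a second vector $w$ of weights. The weight $w_j$ grows when $|y_j|$ is large, which restrains $y_j$ in later steps. The parameters are

$$H=K+1,\qquad \eta=2^{-13}K^{-3/2},\qquad \beta=12\eta^2,\qquad T=2^{22}K^3\lceil\log_2(2n)\rceil.$$

> **Probe of index $i$ with parameter $K$**
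>
> Set $g_j=H/n$ and $w_j=1/n$ for all $j\in\mathcal N$, and $S=0$. Repeat $T$ times:
>
> 1. Set $c_j=(w_j+g_j/H)/48$. Compute the stationary pair with $u_i+y_i=\frac12$ and $u_j+c_jy_j=g_j$ for $j\ne i$.
> 2. Set $E=\sum_{j\ne i}c_jy_j^2$ and $\sigma=1/(1+E+\delta^2)$. Add $\sigma\delta$ to $S$.
> 3. Set $f_i=0$ and $f_j=\sigma y_j$ for $j\ne i$. Let $t_j$ be the projection of $\eta f_j$ onto $[-1,1]$.
> 4. With $Z=\frac1H\sum_jg_j(1-t_j+t_j^2)$, replace $g$ and $w$ by
> $$g_j^+=\frac{g_j(1-t_j+t_j^2)}{Z},\qquad w_j^+=\frac{w_j(1+t_j^2)+\beta/n}{1+\beta}.$$
>
> Return the verdict given by the sign of $S$.

Table 1: The weighted probe.

Clearly $g>0$ and $\sum_jg_j=H$ throughout. Since $\sum_jc_jf_j^2=\sigma^2E\le\frac14$, every step satisfies

$$\sum_j(w_j+g_j/H)\,\eta^2f_j^2\le\beta. \tag{13}$$

The next lemma shows that an individual coordinate can take large steps only rarely.

**Lemma 6.** *Throughout the probe, $w_j\ge1/n$ and $\sum_jw_j\le2$. For each $j$, the sum of $t_j^2$ over all $T$ steps is at most $2(\ln(2n)+\beta T)$.*

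*Proof.* The update preserves $w_j\ge1/n$. By (13) we have $\sum_jw_jt_j^2\le\beta$, so $\sum_jw_j^+\le(2+2\beta)/(1+\beta)=2$.

Moreover $w_j^+\ge w_j(1+t_j^2)e^{-\beta}$, while $w_j$ starts at $1/n$ and never exceeds $2$. Hence the sum of $\ln(1+t_j^2)$ over all steps is at most $\ln(2n)+\beta T$. Finally $t^2\le2\ln(1+t^2)$ for $|t|\le1$. ☐

In the following key lemma the vector $y^*$ may be dense.

**Lemma 7.** *Suppose that the bounds are valid and that at most $K$ entries of $u^*$ exceed $1/n$. Then the probe in Table 1 returns a true verdict.*

*Proof.* Suppose the verdict is false, so that (9) holds. Define

$$a_j=u_j^*\quad(j\ne i),\qquad a_i=H-\sum_{j\ne i}u_j^*,\qquad \mathcal C=\{j\ne i:u_j^*>1/n\}.$$

Then $a\ge0$, $\sum_ja_j=H$ and $|\mathcal C|\le K$. For each step put

$$\rho=(y_i^*-u_i^*)\sigma\delta,\qquad \Delta=\sum_{j\in\mathcal C}t_j^2.$$

We have $|\rho|\le\frac12$, and by (9) the sum of $\rho$ over all steps is nonnegative.

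We first derive an inequality for $f$. Let $j\ne i$. From $u_j=g_j-c_jy_j$, $u_j^*y_j^*=0$ and $0\le y_j^*\le1$ we get

$$\begin{aligned}(u_j-u_j^*)(y_j-y_j^*)&=(g_j-a_j)y_j-c_jy_j^2+y_j^*(c_jy_j-g_j)\\&\le(g_j-a_j)y_j-\tfrac12c_jy_j^2+\tfrac12c_j,\end{aligned}$$

where we used $|y_j|\le(y_j^2+1)/2$. Lemma 6 gives $\sum_jc_j\le\frac1{16}$. Summing over $j\ne i$ and applying Lemma 5 yields

$$\sum_{j\ne i}(g_j-a_j)y_j\ge\delta^2+\tfrac12E+\tfrac1{32}+(y_i^*-u_i^*)\delta.$$

After multiplication by $\sigma$ we obtain

$$(g-a)^\top f\ge\tfrac1{32}+\rho. \tag{14}$$

Next we consider the potential

$$\Phi=\sum_ja_j\ln(H/g_j).$$

It is nonnegative and initially equals $H\ln n$. We use $1-t+t^2\ge e^{-t}$ for $|t|\le1$, the inequality $\ln Z\le Z-1$, and (13). They give

$$\Phi-\Phi^+\ge-a^\top t-H(Z-1)=(g-a)^\top t-\sum_jg_jt_j^2\ge(g-a)^\top t-H\beta. \tag{15}$$

We claim that every step satisfies

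$$\Phi-\Phi^+\ge\eta\left(\tfrac1{32}+\rho\right)-2H\beta-3\sqrt K\,\Delta. \tag{16}$$

*Case 1: $|\eta f_j|\le1$ for all $j\in\mathcal C$.* Then $t_j=\eta f_j$ on $\mathcal C\cup\{i\}$. For all other $j$ we have $a_j\le1/n\le w_j$ and

$$|\eta f_j-t_j|=\max(|\eta f_j|-1,0)\le\tfrac14\eta^2f_j^2.$$

Hence, by (13),

$$|(g-a)^\top(\eta f-t)|\le\tfrac14\sum_j(g_j+w_j)\eta^2f_j^2\le\tfrac14H\beta.$$

Now (16) follows from (14) and (15).

*Case 2: $|\eta f_j|>1$ for some $j\in\mathcal C$.* Then $\Delta\ge1$. By Cauchy–Schwarz and (13),

$$\sum_jg_j|t_j|\le H\sqrt\beta\le\tfrac14,\qquad \sum_{j\in\mathcal C}a_j|t_j|\le\sqrt{K\Delta}.$$

Since $t_i=0$, the remaining indices contribute at most $1$ to $\sum_ja_j|t_j|$. As $\eta(\frac1{32}+\rho)\le\frac34$, we get

$$(g-a)^\top t\ge\eta\left(\tfrac1{32}+\rho\right)-2-\sqrt{K\Delta}\ge\eta\left(\tfrac1{32}+\rho\right)-3\sqrt K\,\Delta.$$

So (16) follows from (15).

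Finally we add (16) over all $T$ steps. By Lemma 6, the values $\Delta$ sum to at most $2K(\ln(2n)+\beta T)$. With $H\le2K^{3/2}$ this gives

$$\frac{\eta T}{32}\le H\ln n+2H\beta T+6K^{3/2}(\ln(2n)+\beta T)\le8K^{3/2}\ln(2n)+10K^{3/2}\beta T.$$

We have $10K^{3/2}\beta=120\cdot2^{-13}\eta<\eta/64$. Therefore

$$T\le512K^{3/2}\ln(2n)/\eta=2^{22}K^3\ln(2n),$$

which contradicts the choice of $T$. ☐

The complete method is shown in Table 2. The $n$ probes of a sweep do not communicate, so a sweep takes $T$ iterations.

> **SN-method with parallel probing (PSN)**
>
> Start: $\mathcal A=\mathcal A^0$. Compute $\Gamma$, $m$ and $KKT(\mathcal A)$.
>
> While $\mathcal A$ is not optimal:
>
> 1. *SN Update.* Starting from $\mathcal A$, apply (4) up to $m$ times. If an optimal set appears, return it. Otherwise let $\mathcal B$ be the last set, and put $K=1$.
> 2. *Safeguard Update.* While $\mathcal B$ is not acceptable: initialize the bounds by (7), carry out $m$ sweeps with parameter $K$, define $\mathcal B$ by (8), solve $KKT(\mathcal B)$, and replace $K$ by $4K$.
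> 3. Replace $\mathcal A$ by the set $\mathcal A^+$ from (5), and solve $KKT(\mathcal A)$.

Table 2: The safeguarded SN-method.

### 4.3 Convergence analysis

If $K$ is too small, a verdict may be false. This cannot damage $\mathcal A$, because Lemma 3 holds for every acceptable set, however it was found. To bound the total cost we show that each index is relevant in only a few major steps.

**Lemma 8.** *In every major step, $\mathcal Z(\mathcal A)\cap\mathcal W(\mathcal A)\ne\emptyset$. Each index belongs to $\mathcal Z(\mathcal A)$ in at most $14$ major steps.*

*Proof.* Lemma 2 gives $\Gamma^{-2}R\le\operatorname{err}(\mathcal A)\le R$. So an index that attains $\operatorname{err}(\mathcal A)$ lies in both sets.

An index $j$ belongs to the window only if $z_j^*/2\le R<\Gamma^{13}z_j^*$. By Lemma 3, $R$ decreases by a factor of at least $\Gamma$ in each major step. Fifteen such values would span a ratio of at least $\Gamma^{14}>2\Gamma^{13}$. ☐

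We can now prove the main result.

**Theorem 9.** *Let $Q\succ0$, let $b,q\in\mathbb R^n$, and let the starting set have $h\ge1$ wrong indices. In exact arithmetic, PSN terminates with the optimal solution of (1) after at most $h$ major steps and*

$$O\big(h^3\log n\,\log(n\kappa)\big)$$

*iterations, each consisting of at most $n$ independent linear systems.*

*Proof.* Consider a major step and let $k=|\mathcal Z(\mathcal A)\cap\mathcal W(\mathcal A)|\ge1$. Since $u_j^*=0$ outside $\mathcal W(\mathcal A)$, Lemma 4 shows that at most $k$ entries of $u^*$ exceed $1/n$ in any sweep.

Suppose $K\ge k$. By Lemma 7 and induction over the sweeps, all verdicts are true and the bounds stay valid. By Lemma 4 the resulting set $\mathcal B$ is acceptable. So only values $K<4k$ are tried. Their costs grow geometrically, and the major step takes $O(mk^3\log n)$ iterations, including the SN Updates.

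By Lemma 3, each completed major step removes at least one wrong index and creates none. Hence there are at most $h$ major steps, and $k\le h$ in each of them. By Lemma 8, the values $k$ sum to at most $14h$, so their cubes sum to at most $14h^3$. Since $m=O(\log(n\kappa))$, the bound follows. ☐

Csanky [5] showed that a nonsingular real matrix of order $n$ can be inverted in $O(\log^2n)$ parallel arithmetic steps with polynomially many processors. The remaining work of an iteration consists of componentwise operations, sums and maxima. Since $K$ is a power of four, no square roots are needed. This gives the following consequence.

**Corollary 10.** *With arithmetic operations and comparisons at unit cost, problem (1) can be solved exactly from a starting set with $h\ge1$ wrong indices in parallel time $O(h^3\log^3n\,\log(n\kappa))$, using a number of processors polynomial in $n$.*

**Remark 1.** On the instances of Example 1, PSN needs $O(\log^2n)$ iterations, while MSN needs $n$.

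**Remark 2.** For the cold start $\mathcal A^0=\mathcal N$, the number $h$ counts the indices with $x_j^*<b_j$. So a nonnegative least squares problem with full column rank and polynomially bounded condition number is solved in polylogarithmic parallel time whenever its solution has polylogarithmically many nonzero entries. No incoherence assumption is needed.

## 5 Probes with a common matrix

The probes of Table 1 use different matrices, and their length is cubic in $K$. We now give a probe whose length is linear in $K$ and whose matrix does not depend on $i$. In exchange, $K$ has to count the large entries of both $u^*$ and $y^*$. The probe applies the Douglas–Rachford iteration [17] to the indices $j\ne i$.

> **Probe of index $i$ with parameter $K$ and common matrix**
>
> Set $v=0$ and $S=0$. Repeat $T=8(K+1)$ times:
>
> 1. Compute the stationary pair with $u_i+y_i=\frac12$ and $u_j+y_j=|v_j|$ for $j\ne i$. Add $\delta$ to $S$.
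> 2. For $j\ne i$, replace $v_j$ by $v_j^+=v_j+u_j-\max(v_j,0)$.
>
> Return the verdict given by the sign of $S$.

Table 3: The unweighted probe.

Within one sweep, all these systems have the same matrix.

**Lemma 11.** *Suppose that the bounds are valid and that at most $K$ entries of $u^*+y^*$ exceed $1/n$. Then the probe in Table 3 returns a true verdict.*

*Proof.* Let $v^*=u^*-y^*$, so that $\|v^*\|_2^2\le K+1$. Fix a step and an index $j\ne i$. Put $p=\max(v_j,0)$, $p'=\max(-v_j,0)$ and $\theta=u_j-p$. Then $y_j=p'-\theta$ and $v_j^+=v_j+\theta$. Since $(p-u_j^*)(p'-y_j^*)=-py_j^*-p'u_j^*\le0$, we get

$$(u_j-u_j^*)(y_j-y_j^*)\le-\theta(v_j-v_j^*)-\theta^2\le\tfrac12(v_j-v_j^*)^2-\tfrac12(v_j^+-v_j^*)^2.$$

The sum of these terms over all $j\ne i$ and all steps is thus at most $(K+1)/2$. If the verdict were false, then by (9) and Lemma 5 the same sum would exceed $T/16=(K+1)/2$. ☐

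**Theorem 12.** *Let $Q\succ0$ and $b,q\in\mathbb R^n$. In exact arithmetic and from any starting set, PSN with the probe of Table 3 terminates with the optimal solution of (1) after $O(n\log(n\kappa))$ iterations. Each iteration involves one coefficient matrix and at most $n$ right-hand sides.*

*Proof.* In a major step let $k=|\mathcal Z(\mathcal A)|$, which is positive by Lemma 8. By Lemmas 4 and 11, the Safeguard Update produces an acceptable set as soon as $K\ge k$. So the major step takes $O(mk)$ iterations. By Lemma 3 there are at most $n$ major steps, and by Lemma 8 the values $k$ sum to at most $14n$. ☐

**Remark 3.** An iteration of this variant costs $O(n^3)$ arithmetic operations, the same order as one dense solve of $KKT(\mathcal A)$. Running both variants side by side gives the smaller of the two iteration bounds, with at most $2n$ systems per iteration.

## 6 Conclusion

We have equipped the SN-method with a safeguard that gives explicit iteration bounds for every positive definite $Q$, independent of $b$ and $q$. With up to $n$ independent systems per iteration, the count is polynomial in the number of wrong starting indices and logarithmic in both the dimension and the condition number. A second variant needs $O(n\log(n\kappa))$ iterations with one matrix each.

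We do not know whether a bound polynomial in $h$, $\log n$ and $\log\kappa$ is possible with a single system per iteration. It would also be interesting to lower the exponent of $h$ in Theorem 9.

## A Appendix: Convex QPs with box constraints

Consider the minimization of $J$ subject to $a\le x\le b$, where now $a\in\mathbb R^n$ denotes the lower bounds and $a_j<b_j$ for all $j$. Let $\lambda^+,\lambda^-\ge0$ be the multipliers of the upper and lower bounds. Stationarity means

$$x=-Q^{-1}(q+\lambda^+-\lambda^-). \tag{A1}$$

A start consists of disjoint sets $\mathcal A$ and $\mathcal E$ of indices placed at the upper and lower bound. An index $j$ is wrong in each of the following cases:

- $j\in\mathcal A$ and $x_j^*<b_j$;
- $j\in\mathcal E$ and $x_j^*>a_j$;
- $j\notin\mathcal A\cup\mathcal E$ and one of its optimal multipliers is positive.

We reduce this problem to (1). Let $c=1/\operatorname{tr}Q$ and

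$$\widetilde Q=\begin{pmatrix}Q^{-1}&cI-Q^{-1}\\cI-Q^{-1}&Q^{-1}\end{pmatrix},\qquad \tilde r=\begin{pmatrix}b+Q^{-1}q\\-a-Q^{-1}q\end{pmatrix},\qquad \lambda=\begin{pmatrix}\lambda^+\\\lambda^-\end{pmatrix}.$$

**Lemma 13.** *The matrix $\widetilde Q$ is positive definite with condition number at most $2n\kappa$. The optimal multipliers $\lambda^*$ form the unique minimizer of $\frac12\lambda^\top\widetilde Q\lambda+\tilde r^\top\lambda$ over $\lambda\ge0$. A start with $h$ wrong indices yields a starting set for this problem with at most $2h$ wrong indices.*

*Proof.* On vectors $(p,p)$ the matrix $\widetilde Q$ acts as $cI$, and on vectors $(p,-p)$ it acts as $2Q^{-1}-cI\succeq cI$. Its eigenvalues therefore lie in $[c,2/\lambda_{\min}(Q)]$, which proves the first claim.

With $x$ given by (A1),

$$\widetilde Q\lambda+\tilde r=\begin{pmatrix}b-x+c\lambda^-\\x-a+c\lambda^+\end{pmatrix}.$$

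At $\lambda^*$ this vector is nonnegative. If $x_j^*=b_j$, then $x_j^*>a_j$ and the optimal $\lambda_j^-$ is zero, so the $j$-th entry of the upper block vanishes. In particular it vanishes when the optimal $\lambda_j^+$ is positive. The lower block is treated in the same way. So $\lambda^*$ satisfies the optimality conditions of the new problem.

As starting set we fix $\lambda_j^+=0$ for $j\notin\mathcal A$ and $\lambda_j^-=0$ for $j\notin\mathcal E$. If $j$ is not wrong for $(\mathcal A,\mathcal E)$, the preceding argument shows that neither of its two copies is wrong. ☐

The new problem has the form (1) in the variable $-\lambda$, and (A1) recovers $x^*$ from $\lambda^*$. Theorems 9 and 12 now give the counterpart of Theorem 24 in [13].

**Theorem 14.** *Let $Q\succ0$ and $a<b$ componentwise, and let the start have $h\ge1$ wrong indices. In exact arithmetic, PSN applied to the problem of Lemma 13 yields the optimal solution of the box-constrained problem. It needs $O(h^3\log n\,\log(n\kappa))$ iterations with the probe of Table 1, and $O(n\log(n\kappa))$ iterations with the probe of Table 3. Each iteration consists of at most $2n$ independent linear systems of order at most $2n$.*
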